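# Economical Discovery of Nearly Shortest Paths

Claude

*Autonomous unpublished manuscript*

In the graph discovery model of Alon, Emek, Feldman and Tennenholtz, agents travel from $s$ to $t$ in a known graph with $n$ vertices, $m$ edges and hidden weights, and each reports its total cost. A deterministic protocol needs $m-n+1$ agents to find a shortest path, with or without congestion. We ask whether a *nearly* shortest path can be found with far fewer agents.

In directed acyclic graphs this is possible, but only if approximation, randomization and congestion are all present. We show that: (1) if any one of the three is missing, then every such graph requires $\Omega(m-n)$ agents; (2) with all three, there are graphs with $m-n+1\ge m/2$ in which $O(\epsilon^{-2}m^{0.877})$ agents find a $(1+\epsilon)$-approximate shortest path, and we determine the exact exponent for these graphs; and (3) every graph requires $\Omega(\sqrt{(m-n)/\log m})$ agents for any approximation ratio. The randomized lower bounds follow from a general theorem that replaces exact linear measurements by combinatorial queries.

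*Key words:* graph discovery, approximate shortest path, congestion, randomized query complexity

## 1. Introduction

A dispatcher has an accurate road map but no traffic data. She can send drivers to the destination along routes of her choice, and each driver tells her how long the whole trip took. She would be content with a route that is within one percent of the best. Does this allow her to send fewer drivers?

Alon et al. (2014) studied the exact version of her problem. They showed that in a directed acyclic graph (DAG), $m-n+2$ agents suffice and $m-n+1$ are necessary. These bounds hold whether the agents ignore each other, slow each other down, or share their costs. Congestion is essential for learning individual edge weights in a DAG, but it appears to be of no use for finding a good path.

Their lower bound relies on weights under which all paths have almost the same length. On such weights every path is nearly shortest, so the bound says nothing about the dispatcher's question. We show that in her setting congestion does help: it can reduce the number of agents by a polynomial factor.

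### 1.1. The Model

The graph $G$ is undirected or a DAG, may have parallel edges, and has no isolated vertices. It has terminals $s\ne t$, and each edge lies on a simple $(s,t)$-path. We call such a graph a *network*. We write $n=|V(G)|$, $m=|E(G)|$ and
$$D=D(G)=m-n+1 .$$
The edges have unknown weights $w(e)\ge 0$.

A protocol works in rounds. In each round it sends agents along $(s,t)$-walks, chosen on the basis of earlier reports. Let $a(e,i)$ be the number of times agent $i$ uses $e$, and let $a(e)$ be the sum of these numbers over the agents of the round. Agent $i$ reports
$$\sum_{e:\,a(e)>0} a(e,i)\,f(a(e))\,w(e).$$
Here $f(x)=1$ under *independent costs*, $f(x)=x$ under *routing costs*, and $f(x)=1/x$ under *shared costs*.

The protocol outputs a simple $(s,t)$-path $P$. It has *ratio* $\rho$ and *success probability* $p$ if, for every $w$, with probability at least $p$ the length $w(P)$ is at most $\rho$ times the distance from $s$ to $t$. The ratio may be any finite number $\rho\ge1$, and may depend on $G$. The protocol *uses $k$ agents* if it never sends more than $k$ agents in total. The number of rounds is unrestricted.

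### 1.2. Our Results

Table 1 lists the results.

| Protocol | DAG, independent costs | DAG, shared or routing costs; undirected, any costs |
|---|---|---|
| Deterministic, any ratio | $\ge D$ [1] | $\ge D$ [1] |
| Randomized, ratio 1 | $\ge (2D-1)/3$ [3] | $\ge (2D-1)/3$ [3] |
| Randomized, any fixed ratio above 1 | $\ge (2D-1)/3$ [4] | $\tilde\Theta(D^{\gamma})$ on a family of graphs [5, 6]; $\Omega(\sqrt{D/\log m})$ on all graphs [7] |

**Table 1.** Numbers of agents, with theorem numbers in brackets. Randomized protocols succeed with probability $2/3$, and $\gamma=0.8764\ldots$. Except where a family is mentioned, each bound holds for every network.

The first three lower bounds show that no two of the ingredients suffice. A deterministic protocol needs $D$ agents however large its ratio is (Theorem 1). A protocol that finds an exact shortest path with probability $p$ needs $p(D+1)-1$ agents (Theorem 3). In a DAG with independent costs, the same bound holds for every ratio (Theorem 4). For DAGs these bounds are tight up to constant factors, since $D+1$ agents always suffice.

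We then construct series-parallel DAGs with $D\ge m/2$ in which $O(\epsilon^{-2}m^\gamma\log m)$ agents achieve ratio $1+\epsilon$ under shared or routing costs (Theorem 5). Together with Theorem 4, this separates the cost models polynomially. In the undirected versions of these graphs, walking back and forth can replace congestion. The exponent $\gamma$ is optimal for this family, whatever the ratio (Theorem 6). Finally, no network allows a saving that is much more than quadratic (Theorem 7).

The difficulty in the randomized lower bounds is that reports are exact real numbers, so one cannot count the bits that a protocol receives. Theorem 2 overcomes this. It shows that once the coordinates of a $0/1$ vector are rescaled at random, a linear query is no more useful than asking for the first nonzero entry in a list of coordinates.

### 1.3. Related Work

The closest work is Alon et al. (2014). Their Theorems 6 and 7 give the bound $D$ for deterministic exact protocols, which our Theorems 1 and 3 extend. Their Observation 1 supplies the three-agent experiment used in our protocol. We know of no earlier bounds for approximate or bounded-error shortest path discovery in their model. Fearnley et al. (2013) use cost queries to compute equilibria of congestion games on DAGs. Karntikoon et al. (2024) approximate shortest paths from few edge probes when the weights are random. Our weights are adversarial.

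Our upper bound combines importance sampling with the randomized evaluation of game trees, due to Snir (1985) and Saks and Wigderson (1986). Game tree evaluation alone gives only a ratio that is polynomial in $m$. The matching lower bound uses a theorem of Santha (1995) and a composition argument of Göös et al. (2018).

Assadi et al. (2020) study linear queries to a non-negative real vector, with the aim of finding a nonzero coordinate. Our problem is closer to finding a zero coordinate. Lower bounds for randomized adaptive linear queries often use the rotation invariance of Gaussian inputs (e.g., Kacham and Woodruff 2023). We use scale invariance, which respects non-negativity. The general idea of choosing inputs on which a numerical algorithm behaves combinatorially appears in the Ramsey arguments of Moran et al. (1985). Lemma 5 is a halving argument of a kind familiar from exact learning (Hegedűs 1995).

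### 1.4. Paper structure

Section 2 collects two basic tools. Sections 3 and 4 prove the linear lower bounds for deterministic and randomized protocols. Section 5 presents the sublinear protocol and the limits on such protocols.

## 2. Preliminaries

Unless other endpoints are named, a *path* is a simple $(s,t)$-path, viewed as a set of edges. For $v\in\mathbb R^{E(G)}$ we write $v(P)=\sum_{e\in P}v_e$.

**Discovery protocols as linear queries.** Once the walks of a round are fixed, each report equals $q\cdot w$ for a known vector $q$. A protocol with $k$ agents is therefore an algorithm that makes $k$ adaptive *linear queries*. We take such algorithms to be defined on all sequences of real answers, and assume that their choices are Borel functions of the answers and the coins.

Call $v\in\mathbb R^{E(G)}$ *gapped* if each coordinate is either $0$ or at least $1$, and some path $P$ has $v(P)=0$. Such a path is a *zero path*.

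**Observation 1.** *A protocol with ratio $\rho$, success probability $p$ and $k$ agents yields an algorithm that finds a zero path of any gapped vector with probability at least $p$, using $k$ linear queries.*

Indeed, run the protocol on $w(e)=v_e+1/(\rho n)$. The distance from $s$ to $t$ is below $1/\rho$, and any path that is not a zero path has length above $1$. Note that these weights are strictly positive, as are all weights in our lower bounds.

**Deletion and contraction.** An edge $e$ of a network $H$ is *deletable* if $H-e$ is a network on the same vertex set. In that case $D(H-e)=D(H)-1$.

**Lemma 1.** *Let $H$ be a network with $D(H)\ge1$, and let $e$ be an edge that is not deletable. Then $H/e$ is a network with $D(H/e)=D(H)$. Moreover, a set $F\subseteq E(H)-e$ contains a path of $H/e$ if and only if $F+e$ contains a path of $H$.*

*Proof.* Note that $H$ has at least two edges. Suppose first that $H$ is undirected, and add a new edge $e^*$ between $s$ and $t$. Every edge of $H$ lies on a cycle with $e^*$, so the cycle matroid of $H+e^*$ is connected. For every element of a connected matroid, either its deletion or its contraction is connected (Tutte 1966). If the deletion of $e$ were connected, then $e$ would be deletable. Hence the contraction is connected. In it $e^*$ is not a loop, and every other edge lies on a cycle with $e^*$. Thus $H/e$ is a network. The other claims are immediate.

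Now let $H$ be a DAG and $e=(u,v)$. If $u$ has another outgoing edge and $v$ has another incoming edge, then $s$ and $t$ are still the only source and sink of $H-e$, so $e$ is deletable. By symmetry, we may assume that $e$ is the only edge leaving $u$. Then $(u,v)\neq(s,t)$, as otherwise $e$ would be the only edge of $H$. There is no other route from $u$ to $v$, so $H/e$ is acyclic. A path of $H$ that visits $u$ uses $e$, so paths of $H$ project to paths of $H/e$. Every edge leaving the merged vertex leaves $v$, so every path of $H/e$ becomes a path of $H$ after inserting $e$ if necessary. The claims follow. □

## 3. Deterministic Discovery

We begin by showing that approximation alone does not reduce the lower bound.

**Theorem 1.** *In every network and under every cost model, a deterministic protocol with any ratio uses at least $D$ agents.*

*Proof.* By Observation 1, it suffices to defeat an algorithm that seeks a zero path with $k<D$ linear queries. Put $B_j=(4m)^{D-j}$. After $j$ queries, the adversary holds a network $H_j$ with $D(H_j)=D-j$, obtained from $G$ by deleting deletable edges and contracting non-deletable ones. It also holds an affine map $\Phi_j:\mathbb R^{E(H_j)}\to\mathbb R^{E(G)}$. For every $y\in[0,B_j]^{E(H_j)}$, the vector $\Phi_j(y)$ is required to

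- agree with all answers given so far;
- equal $y$ on $E(H_j)$; and
- be $0$ on the contracted edges and at least $1$ on the deleted edges.

Initially $H_0=G$ and $\Phi_0$ is the identity.

Given the next query $q$, write $q\cdot\Phi_j(y)=c_0+\sum_e c_ey_e$. Go through the edges of $H_j$ in non-increasing order of $|c_e|$. Contract each edge that is not currently deletable, and stop at the first deletable edge $e$. Such an edge is reached, because contractions preserve $D(H_j)\ge1$. Delete $e$ to obtain $H_{j+1}$, and answer $c_0+c_eB_j/2$.

To define $\Phi_{j+1}$, substitute into $\Phi_j$ the value $0$ for the newly contracted edges and
$$y_e=\frac{B_j}{2}-\sum_{g\in E(H_{j+1})}\frac{c_g}{c_e}\,y_g .$$
If $c_e=0$, then all these $c_g$ vanish and we omit the sum. For $y\in[0,B_{j+1}]^{E(H_{j+1})}$, the sum has absolute value at most $mB_{j+1}=B_j/4$. Hence $1\le y_e\le B_j$, and the three requirements persist.

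Let $P$ be the output. Since $D(H_k)\ge1$, the network $H_k$ has at least two paths. If $P$ contains a deleted edge, let $Q$ be any path of $H_k$. Otherwise $P$ contains a path $P'$ of $H_k$ by Lemma 1, and we let $Q$ be a different path of $H_k$. Set $y=0$ on $Q$ and $y=1$ on the other edges of $H_k$. Then $\Phi_k(y)$ is gapped and agrees with all the answers, but $P$ is not a zero path. □

## 4. Randomized Discovery

### 4.1. From Linear Queries to Scans

A *scan* of $z\in\{0,1\}^d$ is an ordered list of distinct indices. Its result is the first index $j$ in the list with $z_j=1$, or "none". We write $z\circ x$ for the coordinatewise product.

**Theorem 2.** *For all $d,k$ and $\eta>0$ there is an $M>1$ with the following property. Let $x\in[1,M]^d$ have independent coordinates, with $\ln x_j$ uniform on $[0,\ln M]$. For every randomized algorithm $\mathcal A$ with $k$ linear queries and finitely many possible outputs, there is a randomized algorithm $\mathcal B$ with $k$ scans such that*
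$$\bigl|\Pr[\mathcal B(z)\in O]-\Pr[\mathcal A(z\circ x)\in O]\bigr|\le\eta$$
*for every $z\in\{0,1\}^d$ and every set $O$ of outputs.*

**Outline.** The algorithm $\mathcal B$ performs Gaussian elimination on the queries, and keeps only the largest term of each reduced query. One scan finds this term. The resulting answers are exactly correct for a slightly perturbed input, and the perturbation hardly changes the input distribution.

*Proof.* Our choice of $M$ will not depend on $\mathcal A$, so we may fix the coins of $\mathcal A$. Choose $0<\delta<1/(4d)$ with $(1+2d\delta)^d\le1+\eta/2$.

**The simulation.** The algorithm $\mathcal B$ draws $x$ itself. It keeps a set $L$ of free indices, initially $\{1,\dots,d\}$, and an affine map $\Phi:\mathbb R^L\to\mathbb R^d$, initially the identity. When $\mathcal A$ asks $q$, it writes
$$q\cdot\Phi(y)=c_0+\sum_{j\in L}c_jy_j$$
and scans the indices $j\in L$ with $c_j\ne0$ in non-increasing order of $|c_j|x_j$, breaking ties by index.

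If the result is "none", it answers $c_0$. If the result is an index $i$, called the *pivot*, it answers $c_0+c_ix_i$. It then substitutes
$$y_i=x_i-\sum_{j\in L-i}\frac{c_j}{c_i}\,y_j \tag{1}$$
into $\Phi$ and removes $i$ from $L$. At the end it returns the output of $\mathcal A$.

Fix $z$, and let $Z$ be its support. The run depends on $x$ only through the coordinates in $Z$, so we regard $x$ as a point of $[1,M]^Z$. Define $y=\Psi(x)$ by setting $y_j=0$ outside $Z$, setting $y_j=x_j$ for the non-pivots in $Z$, and applying (1) to the pivots from last to first. By construction, all answers given by $\mathcal B$ are correct for $y$. Thus $\mathcal B(z)=\mathcal A(\Psi(x))$.

**Near ties are rare.** Call $x$ *good* if $x\in[2,M/2]^Z$ and, at every step with a pivot $i$,
$$|c_j|x_j\le\delta|c_i|x_i\qquad\text{for all }j\in (L\cap Z)-i. \tag{2}$$
A *history* is a sequence of scan results. Prescribe a history for the steps before step $r$. Then the set $L$ of step $r$ is determined, and the coefficients of step $r$ are functions of the values of $x$ at the prescribed pivots only. (If a prescribed pivot has coefficient $0$, the history cannot occur, and we define all later coefficients to be $0$.)

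These coefficients are independent of the coordinates $x_j$ with $j\in L$. So for distinct $i,j\in L\cap Z$, the event
$$\delta|c_i|x_i<|c_j|x_j\le|c_i|x_i$$
has probability at most $\ln(1/\delta)/\ln M$. A union bound over steps, histories and pairs gives
$$\Pr[x\text{ is not good}]\le\frac{2d\ln2+k(d+1)^kd^2\ln(1/\delta)}{\ln M}.$$
Choose $M>4$ so that this is at most $\eta/2$.

**Three properties of $\Psi$.** First, if $x$ is good and $y=\Psi(x)$, then
$$|y_j-x_j|\le2d\delta\,x_j\le x_j/2\qquad\text{for all }j\in Z. \tag{3}$$
This is clear for non-pivots. For pivots it follows from (1) and (2) by induction from last to first, since each $y_j$ on the right of (1) with $j\in Z$ satisfies $|y_j|\le2x_j$. In particular, $y\in[1,M]^Z$.

Second, $\Psi$ is injective on good points. The vector $y$ determines all queries and answers. Suppose that the simulation has been reconstructed from $y$ up to some step, so that $L$ and the $c_j$ are known. There is a pivot exactly when $c_j\neq0$ for some $j\in L\cap Z$. By (2) and (3), the pivot $i$ satisfies
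$$|c_j|y_j\le4\delta|c_i|y_i<|c_i|y_i\qquad\text{for all }j\in(L\cap Z)-i .$$
So $y$ determines $i$, and the answer $c_0+c_ix_i$ determines $x_i$. In this way we recover all pivot coordinates of $x$. The other coordinates equal those of $y$.

Third, on the points with a given complete history, $\Psi$ agrees with a Borel bijection of $\mathbb R^Z$ that preserves Lebesgue measure. Indeed, $\Psi$ updates the pivot coordinates from last to first. The coefficients in each update depend only on earlier pivot coordinates, which have not yet been changed. Each update therefore subtracts from one coordinate a Borel function of the others, which we take to be $0$ where $c_i=0$. Such a map has a Borel inverse and preserves measure by Fubini's theorem.

**Comparing the distributions.** The density $\varphi$ of $x$ is proportional to $\prod_{j\in Z}1/x_j$. By (3), good points satisfy $\varphi(x)\le(1+\eta/2)\varphi(\Psi(x))$. Change variables separately for each history. The images of the good points are disjoint by injectivity, so every Borel set $U$ satisfies
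$$\Pr[x\text{ is good and }\Psi(x)\in U]\le(1+\eta/2)\Pr[x\in U].$$
Hence $\Pr[\mathcal B(z)\in O]\le\Pr[\mathcal A(z\circ x)\in O]+\eta$. Applying this to the complement of $O$ gives the other inequality. □

Call $y\in\mathbb R^d$ an *$M$-needle* if one coordinate is $0$ and all the others lie in $[1,M]$.

**Corollary 1.** *Suppose that for every $M>1$ some algorithm with $k$ linear queries finds the zero of every $M$-needle in $\mathbb R^d$ with probability at least $p$. Then $k\ge pd-1$.*

*Proof.* Let $z$ be uniform among the $d$ binary vectors with exactly one zero. By Theorem 2, for every $\eta>0$ some algorithm with $k$ scans finds the zero with probability at least $p-\eta$. By averaging, we may take it to be deterministic. Run it on the all-ones vector, where its scans return at most $k$ indices. If the zero of $z$ is not among these, the run on $z$ is identical. So the algorithm is correct on at most $k+1$ of the $d$ vectors. □

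### 4.2. Lower Bound: Exact Shortest Paths

**Theorem 3.** *In every network and under every cost model, a protocol with ratio $1$ and success probability $p$ uses at least $p(D+1)-1$ agents.*

For a network of $D+1$ parallel edges, this follows directly from Corollary 1. The next lemma shows that every DAG can imitate this network if negative edge weights are permitted.

**Lemma 2.** *For every DAG network and every $M>1$, there are distinct paths $P_0,\dots,P_D$ and a linear map $y\mapsto r_y$ from $\mathbb R^{\{0,\dots,D\}}$ to $\mathbb R^{E(G)}$ with the following property. If $y$ is an $M$-needle with $y_i=0$, then $r_y(P_i)=0$, and $r_y(P)\ge1$ for every other path $P$ of $G$.*

*Proof.* Choose one outgoing edge at each vertex other than $t$. These $n-1$ edges form a tree directed toward $t$. List the remaining edges as $e_1,\dots,e_D$, following a topological order of their tails. Let $v_0=s$, and let $v_j$ be the head of $e_j$.

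Write $h\prec j$ if the tail of $e_j$ lies on the tree path from $v_h$ to $t$. This implies $h<j$. By recording its non-tree edges, we identify each path with a sequence
$$0=j_0\prec j_1\prec\dots\prec j_\ell ,$$
and every such sequence gives a path. For $j\ge1$, let $\pi(j)$ be the least $h$ with $h\prec j$. It exists because $e_j$ lies on a path. Let $P_j$ be the path whose sequence ends in $j$ and has $j_{a-1}=\pi(j_a)$ for all $a$.

Put $Y_j=(M+1)^jy_j$. To define $r_y$, give the tree edges weight $0$, give $e_j$ weight $Y_j-Y_{\pi(j)}$, and then add $Y_0$ to every edge leaving $s$. Regrouping terms gives
$$r_y(P)=Y_{j_\ell}+\sum_{a=1}^{\ell}\bigl(Y_{j_{a-1}}-Y_{\pi(j_a)}\bigr),\qquad\text{where }\pi(j_a)\le j_{a-1}. \tag{4}$$

Let $y$ be an $M$-needle with $y_i=0$. Every $j\neq i$ has $Y_j\ge1$, and $Y_j-Y_h\ge1$ for all $h<j$. So a summand of (4) with $j_{a-1}\ne i$ is $0$ if $\pi(j_a)=j_{a-1}$, and is at least $1$ otherwise. There are three cases.

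- If $i$ does not occur in the sequence, then $r_y(P)\ge Y_{j_\ell}\ge1$.
- If $i=j_\ell$, then $r_y(P)=0$ for $P=P_i$, and $r_y(P)\ge1$ otherwise.
- If $i=j_{a-1}$ for some $1\le a\le\ell$, then $\pi(j_a)\le i<j_\ell$, so $r_y(P)\ge Y_{j_\ell}-Y_{\pi(j_a)}\ge1$. □

*Proof of Theorem 3.* Number the vertices $1,\dots,n$, with $s$ first and $t$ last. For a DAG, use a topological order. For an undirected network, use a numbering in which every other vertex has both a lower and a higher neighbor. Such a numbering exists because adding an edge $st$ makes $G$ biconnected (Lempel et al. 1967). Orienting the edges upward then gives a DAG network.

Let $\bar w(e)\ge1$ be the difference between the numbers of the ends of $e$. Under $\bar w$, every directed path has length $n-1$, and every other path has length at least $n+1$.

Given $M$, apply Lemma 2. Choose $\theta>0$ such that $\theta\|r_y\|_1\le1/2$ for all $y\in[0,M]^{D+1}$. For an $M$-needle $y$ with $y_i=0$, the weights $w=\bar w+\theta r_y$ are positive and $P_i$ is the unique shortest path. Each report can be computed from one linear query to $y$. The protocol therefore finds $i$ with probability at least $p$, and Corollary 1 applies with $d=D+1$. □

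### 4.3. Lower Bound: DAGs under Independent Costs

**Theorem 4.** *In every DAG network with independent costs, a protocol with any ratio $\rho$ and success probability $p$ uses at least $p(D+1)-1$ agents.*

*Proof.* Fix $M$, and take $r_y$ and $\bar w$ as above. For an $M$-needle $y$ with $y_i=0$, let $\phi(v)$ be the distance from $s$ to $v$ under $r_y$. Then $\phi(s)=0$, and $\phi(t)=0$ by Lemma 2. For $e=(u,v)$, set
$$w(e)=r_y(e)+\phi(u)-\phi(v)+\frac{\bar w(e)}{\rho n}.$$
This is positive, since $\phi(v)\le\phi(u)+r_y(e)$. Every path satisfies
$$w(P)=r_y(P)+\frac{n-1}{\rho n}. \tag{5}$$
Thus $P_i$ is the only path whose length is within a factor $\rho$ of the optimum.

The weights $w$ need not be affine in $y$. However, under independent costs an agent in a DAG reports the length of a path. By (5), this report can be computed from one linear query to $y$. Corollary 1 completes the proof. □

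## 5. Sublinear Discovery

The proof of Theorem 4 works because the potential $\phi$ cancels in every report. Under congestion it no longer cancels, and a protocol can exploit this.

### 5.1. Upper Bound: Chains of Diamonds

The *diamond* $\Delta_0$ is a single edge. The diamond $\Delta_b$ consists of two parallel branches, each formed by two copies of $\Delta_{b-1}$ in series. It has $4^b$ edges, and each of its paths has $2^b$ edges. Put
$$\beta=\frac{1+\sqrt{33}}4,\qquad\lambda=\beta^2=2.843\ldots,\qquad A=\lceil(4/\lambda)^b\rceil,\qquad K=2^bA .$$

A *chain* consists of $K$ copies of $\Delta_b$ in series. Join $A$ chains in parallel between $s$ and $t$, and call the edges of this graph *links*. The network $G_b$ is obtained by replacing every link with two parallel edges. It may be directed from $s$ to $t$ or left undirected; the two versions have the same paths.

We have $m=2AK4^b=2A^28^b$, and $D\ge m/2$ because the edges are doubled. Also,
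$$A8^b=\Theta(m^\gamma),\qquad\text{where }\gamma=\frac{\ln(32/\lambda)}{\ln(128/\lambda^2)}=0.8764\ldots \tag{6}$$

**Theorem 5.** *For $b\ge1$ and $0<\epsilon\le1$, the DAG $G_b$ has a protocol with ratio $1+\epsilon$ and success probability $2/3$ that uses $O(\epsilon^{-2}m^\gamma\log m)$ agents under shared or routing costs. For the undirected version, this holds under all three cost models.*

**Outline.** The protocol first computes a crude estimate of the distance across every diamond. It uses these estimates to sample a few diamonds from each chain, and examines the sampled diamonds completely. This identifies a nearly shortest chain, which is the only chain that it examines in full.

The *weight of a link* is the smaller weight of its two edges. To *probe* a link is to learn both edge weights.

**Observation 2.** *In the settings of Theorem 5, a link can be probed with three agents.*

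*Proof.* Let $e,e'$ be its edges, let $P$ be a path through $e$, and put $u=w(P-e)$. A lone agent on $P$ reports $w(e)+u$. In another round, send two agents, one on $P$ and one on $P-e+e'$. They report $w(e)+f(2)u$ and $w(e')+f(2)u$. If $f(2)\ne1$, the three reports determine $u$, $w(e)$ and $w(e')$.

In an undirected graph with independent costs, use $P$ and the two walks obtained from $P$ by adding a round trip on $e$ or on $e'$. □

For a diamond, let $\ell$ be the distance between its terminals. Let $\mu$ be its *bottleneck value*: the minimum, over its paths, of the largest link weight on the path. Then
$$\mu\le\ell\le2^b\mu. \tag{7}$$
The next lemma is a standard consequence of randomized game tree evaluation.

**Lemma 3.** *The bottleneck value of $\Delta_b$ can be computed without error using an expected $O(\lambda^b)$ probes.*

*Proof.* The bottleneck value is the value of a complete binary tree of height $2b$, with alternating minimum and maximum gates and the link weights at its leaves. Comparing the value of a subtree of height $h$ with a known number amounts to evaluating an alternating AND–OR tree. This can be done without error by reading an expected $O(\beta^h)$ leaves (Snir 1985, Saks and Wigderson 1986).

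To evaluate a gate, evaluate a uniformly random child recursively. Then test whether the other child is strictly better, and evaluate it only if so. On every input, the second evaluation takes place with probability at most $1/2$. The worst-case expected cost therefore satisfies $T_h\le\frac32T_{h-1}+O(\beta^h)$. Since $\beta>3/2$, we get $T_{2b}=O(\beta^{2b})$. □

*Proof of Theorem 5.* Put $S=\lceil27\cdot2^b\epsilon^{-2}\ln(20A)\rceil$. The protocol has three stages.

(i) Compute the bottleneck values of all $AK$ diamonds. Abort, with an arbitrary output, if this needs more than ten times the bound that Lemma 3 gives on the expected total number of probes.

(ii) Estimate the distance across each chain as follows. Let $\mu_j$ and $\ell_j$ be the values of its diamonds, and let $U=\sum_j\mu_j$. If $U=0$, the estimate is $0$, which is exact by (7). Otherwise draw $S$ independent indices, choosing $j$ with probability $\mu_j/U$. For each, compute $\ell_j$ by probing all $4^b$ links of the diamond. The estimate is $U$ times the average of the sampled ratios $\ell_j/\mu_j$.

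(iii) Choose a chain with the smallest estimate. Probe all its links and output a shortest path through it.

By Markov's inequality, stage (i) aborts with probability at most $1/10$.

By (7), each sampled ratio lies in $[1,2^b]$. Its expectation is $\sum_j\ell_j/U$, since $\mu_j=0$ implies $\ell_j=0$. By the Chernoff bound, the estimate of a given chain has relative error above $\epsilon/3$ with probability at most
$$2\exp\left(-\frac{\epsilon^2S}{27\cdot2^b}\right)\le\frac1{10A}.$$
So with probability at least $4/5$, there is no abort and all estimates are accurate. In that case the output has ratio at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

The three stages use, respectively,
$$O(AK\lambda^b)=O(A8^b),\qquad AS4^b=O(\epsilon^{-2}A8^b\log m),\qquad K4^b=A8^b$$
probes. The theorem follows from Observation 2 and (6). □

**Remark:** The protocol works for any positive congestion function $f$ with $f(1)\ne f(2)$, and it never sends more than two agents in a round.

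### 5.2. Lower Bound: Chains of Diamonds

**Theorem 6.** *In either version of $G_b$ and under every cost model, a protocol with any ratio and success probability $2/3$ uses $\Omega(m^\gamma)$ agents.*

For a Boolean function $g$, let $\mathsf R(g)$ be the least worst-case number of input bits that a randomized algorithm must read to compute $g$ with error at most $1/3$. Santha (1995) proved that the complete binary alternating AND–OR tree of height $h$ has $\mathsf R=\Omega(\beta^h)$. We also need the following known fact (Göös et al. 2018), whose short proof we include.

**Lemma 4.** *Let $F$ be the OR, or the AND, of $a$ copies of a non-constant function $g$ on disjoint inputs. Then $\mathsf R(F)=\Omega(a\,\mathsf R(g))$.*

*Proof.* By duality, consider the OR. Take an algorithm for $F$ with error $1/10$ that reads $T=O(\mathsf R(F))$ bits. By Yao's principle, it suffices to compute $g$ with error $1/3$ and at most $10T/a$ reads under an arbitrary input distribution $\nu$. We may assume that $g=0$ has positive probability under $\nu$.

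Place the input in a uniformly random block. Fill the other blocks independently from $\nu$ conditioned on $g=0$. Run the algorithm, but stop and answer $1$ if it tries to read more than $10T/a$ bits of the real block.

If $g=1$, stopping is harmless and the error is at most $1/10$. Conditioned on $g=0$, the blocks are independent and identically distributed, so the expected number of reads in the real block is at most $T/a$. The error is then at most $1/5$, by Markov's inequality. □

*Proof of Theorem 6.* Mark each link open or closed, and let $F_b$ indicate whether some path consists of open links. This function is an OR of $A$ copies of an AND of $K$ alternating trees of height $2b$. Santha's theorem and two applications of Lemma 4 give
$$\mathsf R(F_b)=\Omega(AK\lambda^b)=\Omega(A8^b).$$

Consider a protocol with $k$ agents. By Observation 1 and Theorem 2, some algorithm $\mathcal B$ with $k$ scans finds a zero path of every gapped $z\in\{0,1\}^{E(G_b)}$ with probability at least $3/5$. We use it to compute $F_b$.

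Give both edges of a closed link the value $1$. For each open link, independently choose one of its two edges at random and give it the value $0$; the other gets the value $1$. To simulate a scan, go down its list. Read a link, and toss its coin, only when one of its edges is met for the first time. Each newly read link ends the scan with conditional probability at least $1/2$. So the $k$ scans read at most $2k$ links in expectation.

Reject if the simulation needs more than $20k$ links. Otherwise read the $2^bK$ links of the output path, and accept if all are open. This procedure never accepts when $F_b=0$. It accepts with probability at least $3/5-1/10=1/2$ when $F_b=1$. Repeating it twice gives
$$\mathsf R(F_b)\le2(20k+2^bK).$$
Since $2^bK=A4^b=o(A8^b)$, we conclude that $k=\Omega(A8^b)=\Omega(m^\gamma)$. □

### 5.3. Lower Bound: General Graphs

A *cut* is a set of edges that meets every path. Let $W$ be the largest size of an inclusion-minimal cut of $G$, and let $N(G)$ be the number of paths.

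**Theorem 7.** *In every network and under every cost model, a protocol with any ratio, success probability $2/3$ and $k$ agents satisfies*
$$k+1\ge\max\left\{\frac{2W}3,\ \sqrt{\frac{2D}{3\ln(m+1)}}\right\}.$$

The proof rests on the fact that a network with large $D$ has either a large minimal cut or many paths.

**Lemma 5.** *If every minimal cut of a network $H$ has at most $W$ edges, then $D(H)\le W\ln N(H)$.*

*Proof.* We use induction on $D(H)$, the case $D(H)=0$ being trivial. Call an edge *heavy* if it lies on at least $N(H)/W$ paths. Every minimal cut contains a heavy edge. Hence the other edges do not form a cut, and some path $P$ consists of heavy edges.

Go through the edges of $P$, contracting them until a currently deletable edge $e$ is reached. This must happen, since by Lemma 1 the contractions never identify $s$ with $t$. Delete $e$ to obtain a network $H'$ with $D(H')=D(H)-1$.

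By Lemma 1, a minimal cut after a contraction is also a minimal cut before it. If $F$ is a minimal cut after the deletion, then $F$ or $F+e$ is a minimal cut before it. So the minimal cuts of $H'$ have at most $W$ edges.

Again by Lemma 1, each path $Q$ of $H'$ lifts to a path of $H$ that avoids $e$ and meets $E(H')$ exactly in $Q$. Since $e$ is heavy, $N(H')\le(1-1/W)N(H)$. By induction,
$$D(H)-1\le W\ln N(H')\le W\ln N(H)-1. \qquad\square$$

*Proof of Theorem 7.* Let $F$ be a minimal cut of size $W$. Place an $M$-needle on $F$ and zeros on all other edges. This vector is gapped, by the minimality of $F$. Every zero path meets $F$ exactly at the zero of the needle. Observation 1 and Corollary 1 give $k+1\ge2W/3$.

Next, choose a path $P$ uniformly at random, and let $z$ be $0$ on $P$ and $1$ elsewhere. Its only zero path is $P$. By Observation 1 and Theorem 2, for every $\eta>0$ we can find $P$ with $k$ scans and probability at least $2/3-\eta$. A deterministic algorithm with $k$ scans has at most $(m+1)^k$ outputs. Hence $N(G)\le\frac32(m+1)^k\le(m+1)^{k+1}$. Lemma 5 now gives
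$$D\le W\ln N(G)\le\tfrac32(k+1)^2\ln(m+1). \qquad\square$$

**Remark:** A result like Theorem 5 cannot hold for all networks. Complete graphs, for example, have $W=\Omega(m)$ and therefore need $\Omega(m)$ agents.

## 6. Discussion

For exact shortest paths in DAGs, the three cost models need the same number of agents up to a constant factor, even with randomization. For nearly shortest paths they can differ polynomially. Congestion lets a protocol measure a single edge, and a few heavy edges can rule out a large part of the graph. Random choices find such edges quickly, and approximation removes the need to resolve near ties.

Several questions remain open. First, the best exponent that a family of networks with $D=\Omega(m)$ can attain at ratio $1+\epsilon$ lies between $1/2$ and $0.877$, and we do not know its value. Second, our protocol uses many rounds, and we do not know whether a polynomial saving is possible with few. Third, our lower bounds on approximation use weights of very different magnitudes. It would be interesting to determine the number of agents needed when all weights are within a constant factor of each other.
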